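# THE LIMITS OF GENERIC EXISTENCE FOR PROBLEMS WITH NONCONVEX CONSTRAINT SETS

Claude

*Autonomous unpublished manuscript*

Zaslavski's generic existence theorems allow a nonconvex cost, but the constraint sets which vary in the Hausdorff distance must be convex. We study what happens without this assumption. For pairs consisting of a lower semicontinuous, bounded below real function and a nonempty closed set in a Banach space $X$, a minimizer exists generically if and only if the density of $X$ is less than the bounding number $\mathfrak b$. Thus generic existence holds in separable spaces and fails in $L^\infty(0,1)$. If $\mathfrak b=\mathfrak d\le\operatorname{dens}X$ and perturbations of the cost are measured in the bounded Lipschitz norm, there is an open set in which a generic problem has no solution. We also give a smooth control system for which generic existence fails with compact nonconvex control sets.

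## 1. Introduction

On a fixed closed subset of a Banach space, a generic lower semicontinuous, bounded below function attains its minimum. This follows from the variational principle of Deville, Godefroy, and Zizler [3]. When the constraints vary too, a small change in them may remove all the points where the cost is low.

This difficulty has been avoided in several ways (see the survey [4]). Revalski [12] proved generic well-posedness for arbitrary closed sets and continuous costs. Ioffe, Lucchetti, and Revalski [5], building on [6], treated functional constraints. More recently, Topalova and Zlateva [14] considered parametric families under a uniform epi-continuity assumption.

Zaslavski [15] allowed lower semicontinuous costs and convex constraint sets, both in Banach spaces [15, Theorems 12.2 and 12.3] and in optimal control [15, Theorem 4.2]. He uses convexity through the following fact: a closed convex set which comes close enough to every point of a ball contains its center.

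In this paper we drop convexity. For Banach spaces we find the exact range of generic existence (Theorem 2.1). The result needs no extra axioms, but the threshold is a cardinal invariant, so for $\ell_2(\omega_1)$ the question is undecidable. When $\mathfrak b=\mathfrak d$, for instance under the continuum hypothesis, spaces at or above the threshold exhibit generic *nonexistence* on an open set in the bounded Lipschitz topology (Theorem 2.2). This happens although a generic cost has a minimizer on each fixed constraint set. Failures of the Kuratowski–Ulam theorem without separability go back to [10]; here the set of solvable problems provides one.

For Lagrange problems with continuous integrands, convexity of the control sets cannot be omitted either, but generically the only obstruction is the absence of an admissible pair of finite cost (Theorem 3.1).

## 2. Minimization problems with closed constraint sets

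Let $X\ne\{0\}$ be a real Banach space and $\operatorname{dens}X$ the least cardinality of a dense subset. Open and closed balls are denoted by $B(x,r)$ and $B[x,r]$, and $N_r(A)=\{x:\operatorname{dist}(x,A)<r\}$.

Let $\mathcal F$ be the set of nonempty closed subsets of $X$ with the Hausdorff distance $d_H$. Let $\mathcal L$ be the set of lower semicontinuous, bounded below functions $f:X\to\mathbb R$, with one of the distances
$$d_u(f,g)=\sup|f-g|,\qquad d_s(f,g)=\max\{\sup|f-g|,\operatorname{Lip}(f-g)\}.$$
Distances may be infinite. The space $\mathcal A=\mathcal L\times\mathcal F$ with the maximum distance $d$ is complete. We call the two resulting topologies *uniform* and *strong*. They are used in [15, Theorem 12.2] and [15, Theorem 12.3], respectively. A property is *generic* in an open set if it holds on a residual subset of that set.

A pair $(f,A)\in\mathcal A$ represents the problem
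$$f(x)\to\min,\qquad x\in A,$$
with value $v(f,A)=\inf_Af$. It is *solvable* if the infimum is attained, and *well-posed* if every minimizing sequence converges. A well-posed problem has a unique solution. This is Tykhonov's notion, and it does not include stability with respect to the data.

For $g,h\in\mathbb N^{\mathbb N}$, write $g\le^*h$ if $g(n)\le h(n)$ for all large $n$. The cardinals $\mathfrak b$ and $\mathfrak d$ are the least sizes of an unbounded and of a cofinal family for $\le^*$. The cardinal $\mathfrak b$ is regular, and $\aleph_1\le\mathfrak b\le\mathfrak d\le2^{\aleph_0}$. If $\mathfrak b=\mathfrak d$, there is a *scale*, that is, a cofinal $\le^*$-increasing sequence of length $\mathfrak b$ (see [1]).

**Theorem 2.1.** *For either topology, the following assertions are equivalent:*

1. $\operatorname{dens}X<\mathfrak b$;
2. *a generic pair in $\mathcal A$ is well-posed;*
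3. *a generic pair in $\mathcal A$ is solvable.*

**Theorem 2.2.**

1. *If $\operatorname{dens}X<\mathfrak d$, then for either topology the well-posed pairs are of the second category in every nonempty open subset of $\mathcal A$.*
2. *If $\mathfrak b=\mathfrak d\le\operatorname{dens}X$, then for the strong topology there is a nonempty open subset of $\mathcal A$ in which a generic pair has no solution.*

If $\mathfrak b\le\operatorname{dens}X<\mathfrak d$, it follows that the set of solvable pairs lacks the Baire property. For $X=\ell_2(\omega_1)$ and the strong topology, we therefore have:

- generic existence under Martin's axiom with $2^{\aleph_0}>\aleph_1$;
- failure of the Baire property in the Cohen model;
- generic nonexistence on an open set under the continuum hypothesis.

We do not decide whether generic nonexistence on an open set can occur when $\mathfrak b<\mathfrak d\le\operatorname{dens}X$, or in the uniform topology.

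We use three standard facts [9, 11].

* *Localization.* A set is residual if every nonempty open set has a nonempty open subset in which it is residual.
* *The Kuratowski–Ulam theorem.* A generic section of a dense open subset of a product of two Polish spaces is dense.
* *The Banach–Mazur game.* Two players alternately choose decreasing nonempty open subsets of an open set $\mathcal O$. A set is residual in $\mathcal O$ if and only if the second player can force the intersection to lie in it.

## 3. Optimal control problems with nonconvex constraint maps

Let $\Omega=(0,1)$, let $H:\Omega\times\mathbb R^n\times\mathbb R^N\to\mathbb R^n$ be continuous, and let $B_1,B_2\subset\mathbb R^n$ be closed. A *process* is a pair $z=(x,u)$, with $x$ absolutely continuous and $u$ measurable, such that
$$x'=H(t,x,u)\ \text{a.e.},\qquad x(0)\in B_1,\quad x(1)\in B_2 .$$
We regard processes as points of the Polish space $L^0$ of measurable maps $\Omega\to\mathbb R^{n+N}$, with the metric $\rho(z,z')=\int_\Omega\min\{1,|z-z'|\}\,dt$.

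Let $\mathcal M$ be the set of continuous integrands $f$ satisfying the Cesari condition: for every $\epsilon>0$ there is $\psi_\epsilon\in L^1(\Omega)$ with $|H|\le\psi_\epsilon+\epsilon f$. It carries the uniform distance. Let $\mathcal P$ be the set of maps $U$ from $\Omega\times\mathbb R^n$ to nonempty subsets of $\mathbb R^N$ which have closed graph, with the distance $\sup_{t,x}d_H(U(t,x),U'(t,x))$.

A process is *admissible* for $U$ if $u(t)\in U(t,x(t))$ a.e. For $a=(f,U)$, put $J_a(z)=\int_\Omega f(t,z(t))\,dt$ if $z$ is admissible, and $J_a(z)=\infty$ otherwise. Let $\mathcal B$ be the closure of $\{a:\inf J_a<\infty\}$ in $\mathcal M\times\mathcal P$. If only convex-valued maps are allowed, a generic problem in the corresponding closure has finite value and a unique solution [15, Theorem 4.2].

**Theorem 3.1.**

1. *For a generic $a\in\mathcal B$, either $\inf J_a=\infty$, or $J_a$ has a unique minimizer and every minimizing sequence converges to it in $L^0$.*
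2. *For $n=3$ and $N=1$ there are a bounded $C^\infty$ map $H$, a compact set $B_1=B_2$, and a nonempty open subset of $\mathcal M\times\mathcal P$ contained in $\mathcal B$, in which all constraint maps are compact-valued and a generic problem has no admissible process.*

## 4. Preliminary results on thin sets

A typical compact subset of a cube misses a given nowhere dense set (see [2]). In infinite dimensions we need to keep track of the size of the holes in that set.

Call $E\subset X$ *thin* if for every $r>0$ there is $s>0$ such that every ball $B[x,r]$ contains a point $y$ with $\operatorname{dist}(y,E)\ge s$. Call $E$ *locally thin* if every point of $X$ has a neighborhood $V$ with $E\cap V$ thin. Both classes are closed under subsets and finite unions. A *small* set is a countable union of locally thin sets. By Baire's theorem, a nonempty open set is not small.

For nowhere dense $E$, put
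$$h_E(x,n)=\min\{m:\operatorname{dist}(y,E)\ge1/m\text{ for some }y\in B[x,1/n]\}.$$
A *chart* for $E$ is a pair $(V,h)$, with $V$ open and $h\in\mathbb N^{\mathbb N}$, such that $h_E(x,n)\le h(n)$ for all $x\in V$ and all $n$. If $E\cap B(x,3\delta)$ is thin, then $B(x,\delta)$ is the domain of a chart. Hence a locally thin set is covered by at most $\operatorname{dens}X$ charts.

**Lemma 4.1.** *Let $E_1\subset\dots\subset E_k$ be nowhere dense, $A\in\mathcal F$, and $n,m\in\mathbb N$. There is a nonempty open set $\mathcal V\subset\{M:d_H(A,M)<2/n\}$ such that, whenever $M\in\mathcal V$ and $b\in M\cap E_j$, some $x\in B(b,2/n)$ satisfies $h_{E_j}(x,n)>m$.*

*Proof.* For $x\in A$, take the largest $j$ with $h_{E_j}(x,n)\le m$, and choose $y(x)\in B[x,1/n]$ at distance at least $1/m$ from $E_j$. If there is no such $j$, put $y(x)=x$. Let $\mathcal V$ be the open ball of radius $\delta=\min\{1/n,1/m\}$ about the closure of $y(A)$.

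If $M\in\mathcal V$ and $b\in M\cap E_j$, there is $x\in A$ with $\|y(x)-b\|<\delta$. Then $\|x-b\|<2/n$ and $\operatorname{dist}(y(x),E_j)<1/m$. By the choice of $y(x)$, this forces $h_{E_j}(x,n)>m$. □

**Lemma 4.2.** *If a nowhere dense set $E$ is covered by fewer than $\mathfrak b$ charts, then a generic $M\in\mathcal F$ misses $E$.*

*Proof.* Choose $g$ with $h\le^*g$ for all these charts $(V,h)$. Let $\mathcal G_k$ be the union of the sets $\mathcal V$ of Lemma 4.1 for the single set $E$, over all $A$ and all $n\ge k$, with $m=g(n)$. It is open and dense. Suppose $M\in\bigcap_k\mathcal G_k$ and $b\in M\cap E$, and take a chart $(V,h)$ of the cover with $b\in V$. Then $g(n)<h(n)$ for arbitrarily large $n$, a contradiction. □

The next lemma uses a kernel argument of Cantor–Bendixson type.

**Lemma 4.3.** *Let $F$ be closed and $V$ open, with $F\cap V$ not small, and let $\eta>0$. There are $\bar x\in V$ and a neighborhood of $\overline V$ in $\mathcal F$ in which a generic set meets $F\cap B[\bar x,\eta]$.*

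*Proof.* Fix a $\sigma$-discrete base of $X$. Obtain $K$ by removing from $F$ all basic sets whose intersection with $F$ is small. The union of a discrete family of locally thin sets is locally thin, so $F\setminus K$ is small. Thus $K$ is closed, meets $V$, and has no nonempty small relatively open subset.

Let $x\in K$ and $r>0$. The set $K\cap B(x,r/2)$ is not thin. Hence there is $\delta=\delta(x,r)\in(0,r)$ such that for every $s\in(0,r/2)$, some ball $B[z,\delta]$ lies in $N_s(K\cap B(x,r/2))$. In particular $z\in B(x,r)$. Define the open set
$$\mathcal W(x,r)=\Big\{M:\sup_{y\in B(x,r)}\operatorname{dist}(y,M)<\delta(x,r)\Big\}.$$

Suppose the first player chooses $\mathcal U\subset\mathcal W(x,r)$. Take $M\in\mathcal U$ and $s<r/2$ such that $\mathcal U$ contains the closed $2s$-ball about $M$. The set $M$ meets the corresponding ball $B[z,\delta]$. So there is $x'\in K\cap B(x,r/2)$ with $\operatorname{dist}(x',M)<s$. The second player replies with $\mathcal U\cap\mathcal W(x',s)$, which contains $M\cup B[x',s]$, and continues with $(x',s)$ in place of $(x,r)$.

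The successive balls $B[x,r]\supset B[x',s]\supset\cdots$ shrink to a point of $K$. This point belongs to every closed set lying in all the replies. Therefore a generic member of $\mathcal W(x,r)$ meets $K\cap B[x,r]$.

Finally, take $\bar x\in K\cap V$ and $r\le\eta$ with $B(\bar x,r)\subset V$. Then $\overline V\in\mathcal W(\bar x,r)$. □

## 5. Proofs of the existence assertions

In this section $\mathcal A$ has either topology. For $\epsilon\in(0,1)$, let $\mathcal D_\epsilon$ consist of the pairs $(g,M)$ such that, for some $\eta>0$, the set $\{x\in M:g(x)\le v(g,M)+\eta\}$ has diameter at most $2\epsilon$. A pair lying in all the sets $\mathcal D_\epsilon$ is well-posed.

**Lemma 5.1.** *Let $\mathcal O\subset\mathcal A$ be nonempty and open, and let $\epsilon\in(0,1)$. There are a nonempty open $\mathcal O'\subset\mathcal O$ and a small set $E$ such that a generic $(g,M)\in\mathcal O'$ either belongs to $\mathcal D_\epsilon$ or satisfies $M\cap E\ne\emptyset$.*

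*Proof.* Let $\mathcal O$ contain the ball of radius $3\tau$ about $(f,A)$, where $\tau<1$. Put $\eta=\tau\epsilon/6$ and
$$\mu(r)=\inf\{c:\{f\le c\}\cap N_r(A)\text{ is not small}\}.$$
This function is finite and nonincreasing. As in [15, Lemma 12.5], we use a continuity point to choose $0<r_1<r_0<\tau$ with $\mu(r_1)<\mu(r_0)+\eta$. Write $\mu=\mu(r_0)$. The set $E=\{f\le\mu-\eta\}\cap N_{r_0}(A)$ is small.

Apply Lemma 4.3 to $\{f\le\mu+\eta\}$ and $N_{r_1}(A)$. We obtain a point $\bar x$ and an open neighborhood $\mathcal V$, which we shrink so that $d_H(A,M)<r_0$ on $\mathcal V$. Put
$$\bar f=f+\tau\min\{1,\|\cdot-\bar x\|\},\qquad\mathcal O'=\{g:d(g,\bar f)<\eta\}\times\mathcal V .$$
A generic $(g,M)\in\mathcal O'$ satisfies $v(g,M)<\mu+3\eta$. If also $M\cap E=\emptyset$, then every $x\in M$ with $g(x)\le v(g,M)+\eta$ satisfies
$$\tau\min\{1,\|x-\bar x\|\}<g(x)+\eta-f(x)<6\eta=\tau\epsilon .$$
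Hence $(g,M)\in\mathcal D_\epsilon$. □

*Proof of $(1)\Rightarrow(2)\Rightarrow(3)$ in Theorem 2.1.* If $\operatorname{dens}X<\mathfrak b$, a generic set misses any given small set, by Lemma 4.2. Lemma 5.1 and localization show that each $\mathcal D_\epsilon$ is residual. This gives (2), which implies (3). □

*Proof of Theorem 2.2(1).* We adapt Hurewicz's argument that a set of fewer than $\mathfrak d$ reals has Menger's covering property. Let $\mathcal O$ be nonempty and open, and let $\mathcal G_k$, $k\ge0$, be dense and open. We must find a well-posed pair in $\mathcal O\cap\bigcap_k\mathcal G_k$.

We construct open sets $\mathcal O_s$ indexed by finite sequences of positive integers, starting with $\mathcal O_\emptyset=\mathcal O$. Write $t\preceq s$ if $t$ is an initial segment of $s$.

Let $s$ have length $k$. Apply Lemma 5.1 to $\mathcal O_s$ with $\epsilon=2^{-k-1}$. It gives an open set $\mathcal O_s'$, a small set $\bigcup_{j\ge0}E_{s,j}$ with each $E_{s,j}$ locally thin, and dense open subsets $\mathcal H_{s,j}$ of $\mathcal O_s'$ on whose intersection its conclusion holds. Put
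$$E_s=\bigcup_{t\preceq s,\ j\le k}E_{t,j}.$$
Choose $n_s>k$ and a closed ball of radius $2/n_s$ inside
$$\mathcal O'_s\cap\mathcal G_k\cap\bigcap_{t\preceq s,\ j\le k}\mathcal H_{t,j}.$$
Let $(f,A)$ be its center. For each $m$, let $\mathcal O_{sm}$ be the product of the open $1/n_s$-ball about $f$ with the set given by Lemma 4.1 for the chain $(E_t)_{t\preceq s}$ and for $A,n_s,m$.

Each $\sigma\in\mathbb N^{\mathbb N}$ determines a pair $(f_\sigma,A_\sigma)\in\bigcap_k(\mathcal O_{\sigma|k}\cap\mathcal G_k)$. Cover each $E_t$ by at most $\operatorname{dens}X$ charts. If $(f_\sigma,A_\sigma)$ is not well-posed, then $A_\sigma$ meets $E_t$ for some initial segment $t$ of $\sigma$. By Lemma 4.1, one of our charts $(V,h)$ then satisfies
$$\sigma(k+1)<h(n_{\sigma|k})\qquad(k\ge k_0)\tag{5.1}$$
for some $k_0$.

For fixed $h$, $k_0$ and $\sigma|k_0$, the sequences satisfying (5.1) are the branches of a finitely branching tree, so one function bounds them all. There are at most $\operatorname{dens}X<\mathfrak d$ such choices. Hence some $\sigma$ satisfies none of these conditions, and its pair is well-posed. □

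## 6. Auxiliary construction

In Sections 6–8 we assume $\operatorname{dens}X\ge\mathfrak b$. Fix an unbounded family $(h_\alpha)_{\alpha<\mathfrak b}$ of nondecreasing functions with $h_\alpha(n)\ge n$. If $\mathfrak b=\mathfrak d$, let it be a scale.

By Riesz's lemma and transfinite induction, there is a bounded family $(x_\alpha)_{\alpha<\mathfrak b}$ with mutual distances at least $6$. Put $W_\alpha=B[x_\alpha,2]$. Fix $\ell\in X^*$ and $e\in X$ with $\|\ell\|=\|e\|=\ell(e)=1$.

Let $\Gamma_\alpha$ be the set of sums $\sum_{i\ge1}w_i3^{-i}$, with $w_i\in\{-1,0,1\}$, such that
$$\text{for every }j\text{ there is }i\in[j,h_\alpha(j)]\text{ with }w_i=0.\tag{6.1}$$
This set is compact. It is nowhere dense, because any finite word can be extended by ones so as to violate (6.1). Let $\Gamma_\alpha(n)$ consist of those sums for which, in addition, $w_i=0$ for $i\ge n$. These finite sets increase with $n$, contain $0$, and have dense union in $\Gamma_\alpha$. Define
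$$F_\alpha=\{x\in W_\alpha:\ell(x-x_\alpha)\in\Gamma_\alpha\},\qquad P_\alpha(n)=\{x\in W_\alpha:\ell(x-x_\alpha)\in\Gamma_\alpha(n)\}.$$
Put $F_T=\bigcup_{\alpha\in T}F_\alpha$, and let $F$ be the union of all $F_\alpha$. The set $F$ is closed.

Moving points along $e$ shows that each $F_\alpha$ is thin. So the balls $B(x_\alpha,3)$, $\alpha\in T$, are domains of charts covering $F_T$. By Lemma 4.2,
$$\text{if }|T|<\mathfrak b,\text{ then a generic }M\in\mathcal F\text{ misses }F_T.\tag{6.2}$$

Let $f_0=0$ on $F$ and $f_0=2$ elsewhere, and let $A_0=\{x_\alpha:\alpha<\mathfrak b\}$. Let $\mathcal O_0$ be the open unit ball about $(f_0,A_0)$. For $(f,A)\in\mathcal O_0$,
$$|f|<1\text{ on }F,\qquad f>1\text{ off }F,\qquad A\subset N_1(A_0).\tag{6.3}$$

For $M\in\mathcal F$ and $p\in\mathbb N$, put
$$\Phi_p(M)=M\cup\Big\{x\in\bigcup_\alpha P_\alpha(p+1):\operatorname{dist}(x,M)\le3^{-p}\Big\}.$$
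This set is closed and lies within $3^{-p}$ of $M$. The operation treats all indices at once, which will allow us to select an index afterwards.

**Lemma 6.1.** *Let $n_1\le p_1<n_2\le p_2<\cdots$, and let $A_k,M_k\in\mathcal F$, $k\geq1$, satisfy*
$$M_k\subset N_1(A_0),\qquad d_H(A_k,M_k)<\tfrac12 3^{-n_k},\qquad A_{k+1}=\Phi_{p_k}(M_k).$$
*If $y\in A_1\cap P_\alpha(n_1)$ and $h_\alpha(n_k)>p_k$ for all $k$, then $\lim A_k$ meets $F_\alpha\cap B(y,2\cdot3^{-n_1})$.*

*Proof.* Put $y_1=y$ and suppose $y_k\in A_k\cap P_\alpha(n_k)$. Choose $b\in M_k$ with $\|b-y_k\|<\frac123^{-n_k}$. Then $b\in B(x_\alpha,1)$, and $\ell(b-x_\alpha)$ has an expansion whose first $n_k$ digits are those of $\ell(y_k-x_\alpha)$. Replace all its digits after the $p_k$th by zero, and call the resulting sum $c$.

We check (6.1) for these digits. If $j\le n_k$, the interval $[j,h_\alpha(j)]$ either contains $n_k$, where the digit is zero, or involves only unchanged digits. If $j>n_k$, then $h_\alpha(j)>p_k$, so the digit at $h_\alpha(j)$ is zero. Thus $c\in\Gamma_\alpha(p_k+1)$.

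The point $y_{k+1}=b+(c-\ell(b-x_\alpha))e$ is within $\frac123^{-p_k}$ of $b$. It therefore lies in $A_{k+1}\cap P_\alpha(n_{k+1})$, and $\|y_{k+1}-y_k\|\le3^{-n_k}$. The limit of $(y_k)$ is the required point. □

## 7. Completion of the proof of Theorem 2.1

Suppose that, in one of the two topologies, a generic pair in $\mathcal O_0$ is solvable. We derive a contradiction, which proves $(3)\Rightarrow(1)$.

Identify the index set with a set $D\subset\{0,1\}^{\mathbb N}$ containing no nonempty perfect set. Any subset of size $\mathfrak b$ of a Bernstein set will do. A *cylinder* is the set of sequences with a prescribed finite beginning.

*Step 1: a product structure.* Let $W=\bigcup W_\alpha$. Let $\widehat Z$ be the complete space defined like $\mathcal A$, with $W$ in place of $X$. Let $Z$ be its open unit ball about $z_0=(f_0|_W,A_0)$.

The restriction map $\pi:\mathcal O_0\to Z$ is nonexpansive, open and onto. Indeed, if $f'$ is within $\epsilon$ of $f|_W$, it has an extension in $\mathcal L$ within $\epsilon$ of $f$. For $d_u$, use $f+\epsilon$ off $W$. For $d_s$, add to $f$ a truncated Lipschitz extension of $f'-f|_W$.

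It follows that a generic element of $Z$ is solvable. To see this, let $\mathcal G_k$ be dense open subsets of $\mathcal O_0$ whose intersection consists of solvable pairs. Against the $k$th move $U_k\subset Z$, choose an open ball of radius less than $1/k$ whose closure lies in $\pi^{-1}(U_k)\cap\mathcal G_k$ and in the preceding ball. Reply with its image. The replies shrink to the restriction of a solvable pair.

So there are dense open sets $G_k\subset Z$ such that every element of $\bigcap G_k$ is solvable.

The balls $W_\alpha$ are at mutual distances at least $2$. Hence the distance on $Z$ is the supremum of the distances between restrictions to the individual balls. For clopen $C\subset\{0,1\}^{\mathbb N}$, write $z|C$ for the restriction to the balls with indices in $C\cap D$, and $Z_C$ for the set of these restrictions. Then $Z=Z_C\times Z_{C^c}$.

Let $v_C$ be the value of the restricted problem, with $\inf\emptyset=\infty$, and let $v_\alpha$ be the value on $W_\alpha$. By (6.3), $v_\alpha(f,A)<1$ exactly when $A$ meets $F_\alpha$.

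*Step 2: a separable subspace.* The set
$$Z'=\{(f,A)\in Z:\operatorname{dist}(A,F_\alpha)>0\text{ for every }\alpha\}$$
is dense, since we can use the thinness of $F_\alpha$ in each ball separately. Choose a countable set $Q\subset Z$ containing $z_0$ such that $Q\cap Z'$ and all the sets $Q\cap G_k$ are dense in $Q$. We also require $Q$ to be closed under the following operations, whenever the result is in $Z$:

* forming $(q|C,q'|C^c)$, for clopen $C$;
* adding a rational constant to the cost on the balls with indices in a clopen set;
* applying $\Phi_p$ to the constraint set.

Such a set is obtained in countably many steps. Its closure $Y$ in $Z$ is Polish and is closed under the first two operations. In particular, for every finite clopen partition, $Y$ is the product of its projections $Y_C$. Each $G_k\cap Y$ is dense and open in $Y$. The density of $Q\cap Z'$ gives
$$\{v_\alpha<1\}\text{ is nowhere dense in }Y\text{ for every }\alpha.\tag{7.1}$$

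*Step 3: the set $\{v<1\}$ is of the second category in $Y$.* Let $H_k$ be dense open subsets of $Y$. For $q\in Q$ and $k,n\in\mathbb N$, choose $q'=q'(q,k,n)\in Q\cap H_k$ with $d(q,q')<\frac123^{-n}$. Choose $p=p(q,k,n)\ge n$ such that the closed $2\cdot3^{-p}$-ball about $q'$ in $\widehat Z$ lies in $Z$ and meets $Y$ only inside $H_k$.

The countably many functions $p(q,k,\cdot)$ have a common $\le^*$-bound $g$. Since our family is unbounded, there is $\alpha$ with $h_\alpha(n)>g(n)$ for infinitely many $n$.

Start with $q_1=z_0$ and $p_0=0$. Choose $n_k>p_{k-1}$ such that $p_k=p(q_k,k,n_k)<h_\alpha(n_k)$. Obtain $q_{k+1}\in Q$ by applying $\Phi_{p_k}$ to $q_k'=q'(q_k,k,n_k)$.

Since $d(q_k,q_{k+1})\le\frac323^{-n_k}$, the sequence has a limit $z$, and $d(z,q'_k)\le2\cdot3^{-p_k}$ for every $k$. Thus $z\in\bigcap H_k$. By Lemma 6.1 with $y=x_\alpha$, we have $v(z)<1$.

*Step 4: fixing the data piece by piece.* A *position* is a triple $(C,y,O)$, where $C$ is a cylinder, $y\in Y_{C^c}$, and $O\subset Y_C$ is open, such that

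(i) every section $(G_j)_y=\{u\in Y_C:(y,u)\in G_j\}$ is dense in $Y_C$;

(ii) the set $\{u\in O:v_C(u)<w\}$ is of the second category, where $w=\min\{1,v_{C^c}(y)\}$.

By Step 3, $(\{0,1\}^{\mathbb N},\emptyset,Y)$ is a position. Given a position at stage $k\ge1$, we construct two successors $(C_i,y_i,O_i)$, $i=0,1$. Here $C_0,C_1\subset C$ will be disjoint, $y_i$ will extend $y$, and
$$v_{C_i^c}(y_i)<v_{C^c}(y).\tag{7.2}$$

Shrink $O$ so that the set in (ii) is of the second category in each nonempty open subset of $O$. By (i), choose $u^*$ and a rational $\eta\in(0,1/k)$ such that $d(u^*,z_0|C)+2\eta<1$ and the closed $2\eta$-ball $K$ about $u^*$ in $Y_C$ lies in $O\cap(G_k)_y$. The set $\{y\}\times K$ is complete. There is an open interval $I\subset(-\infty,w)$ of length $\eta$ such that
$$S=\{u\in Y_C:d(u,u^*)<\eta,\ v_C(u)\in I\}$$
is of the second category.

Call a clopen set $R\subset C$ *heavy* if $\{u\in S:v_R(u)\in I\}$ is of the second category. Since $v_R\ge v_C>\inf I$ on $S$, a clopen subset of $C$ containing a heavy set is heavy.

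We claim that there are two disjoint heavy cylinders $C_0,C_1$. Otherwise, the cylinders which are not heavy cover all but at most one point of $C$. Every $u\in S$ has $v_\alpha(u)\in I$ for some $\alpha\in C\cap D$, and then $v_R(u)\in I$ for every cylinder $R\subset C$ containing $\alpha$. Using (7.1) for the possible exceptional point, we see that $S$ is of the first category. This contradiction proves the claim.

Fix $i$ and put $R=C\setminus C_i$. Both $R$ and $C_i$ are heavy, so the sets
$$\begin{aligned}S'&=\{y'\in Y_R:d(y',u^*|R)<\eta,\ v_R(y')\in I\},\\ S''&=\{u\in Y_{C_i}:d(u,u^*|C_i)<\eta,\ v_{C_i}(u)\in I\}\end{aligned}$$
are of the second category. By the Kuratowski–Ulam theorem, there is $y'\in S'$ such that $y_i=(y,y')$ satisfies (i). We have $v_{C_i^c}(y_i)=v_R(y')\in I$, which gives (7.2).

Let $O_i$ be the open $2\eta$-ball about $u^*|C_i$. Subtracting $\eta$ from the cost maps the open $\eta$-ball about $u^*|C_i$ isometrically onto an open ball of $Y_{C_i}$ inside $O_i$. On the image of $S''$ we have $v_{C_i}<\inf I$. Hence (ii) holds for $(C_i,y_i,O_i)$. Note also that $\{y_i\}\times O_i\subset\{y\}\times K$.

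*Step 5: the limit problem.* Repeating Step 4 produces a binary tree of positions. Along each branch the cylinders shrink to a point, and these points form a perfect set. Choose a branch whose point is not in $D$.

Along this branch the complete sets $\{y\}\times K$ shrink to some $z\in\bigcap G_k$, which extends all the fixed parts $y$. Every $\alpha\in D$ lies outside some cylinder $C$ of the branch. By (7.2),
$$v_\alpha(z)\ge v_{C^c}(z)>v(z).$$
So $z$ has no solution, contrary to the choice of the sets $G_k$. □

## 8. Proof of Theorem 2.2(2) and an extension

We return to ordinal indices and use the strong topology. Assume $\mathfrak b=\mathfrak d$, so that $(h_\alpha)$ is a scale.

**Lemma 8.1.** *Let $d_H(A,A_0)<1$, $|T|=\mathfrak b$, $n\in\mathbb N$ and $\eta>0$. Suppose $y_\alpha\in A\cap P_\alpha(n)$ for $\alpha\in T$. In some neighborhood of $A$, a generic set meets $\bigcup_{\alpha\in T}(F_\alpha\cap B(y_\alpha,\eta))$.*

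*Proof.* The family $(h_\alpha)_{\alpha\in T}$ is cofinal for $\le^*$. There is $j_0$ such that every function is exceeded on the whole of $[j_0,\infty)$ by some member of this family. Otherwise, choose a counterexample $g_j$ for each $j$. No member could then eventually exceed $m\mapsto\max_{j\le m}g_j(m)$.

Choose $n_1\ge\max\{n,j_0\}$ with $2\cdot3^{-n_1}<\min\{\eta,1-d_H(A,A_0)\}$. Play the Banach–Mazur game in the open $\frac123^{-n_1}$-ball about $A_1=A$. Given the move $\mathcal U_k$, choose $M_k\in\mathcal U_k$ and $p_k\ge n_k$ with $A_{k+1}=\Phi_{p_k}(M_k)\in\mathcal U_k$. Reply with the open $\frac123^{-n_{k+1}}$-ball about $A_{k+1}$, where $n_{k+1}>p_k$ is so large that this ball lies in $\mathcal U_k$.

After the play, there is $\alpha\in T$ with $h_\alpha(n_k)>p_k$ for all $k$. Lemma 6.1 applies. □

Taking $A=A_0$ and $y_\alpha=x_\alpha$, we obtain a nonempty open set $\mathcal O_1\subset\mathcal O_0$ in which a generic constraint set meets $F$.

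**Lemma 8.2.** *For every nonempty open $\mathcal O\subset\mathcal O_1$ there is $S\subset\mathfrak b$ of size $\mathfrak b$ with the following property. For every $T\subset S$ of size $\mathfrak b$, there is a nonempty open $\mathcal O'\subset\mathcal O$ in which a generic pair has no solution outside $F_T$.*

*Proof.* Let $\mathcal O$ contain the ball of radius $3\tau$ about $(f,A)$, and put $\eta=\tau/6$. For $0<r<\tau$, define
$$S(r,c)=\{\alpha:f(x)<c\text{ for some }x\in F_\alpha\cap N_r(A)\},\qquad\mu(r)=\inf\{c:|S(r,c)|=\mathfrak b\}.$$
We have $S(r,-1)=\emptyset$. Also $|S(r,1)|=\mathfrak b$, since otherwise a generic set near $A$ would miss $F$, by (6.2). Thus $\mu$ is finite and nonincreasing. Choose $0<r_1<r_0<\tau$ with $\mu(r_1)<\mu(r_0)+\eta$, and write $\mu=\mu(r_0)$.

The function $f$ is $1$-Lipschitz on $F$, and $N_{r_1}(A)\subset N_1(A_0)$. For each $\alpha\in S(r_1,\mu+\eta)$, a small displacement along $e$ therefore gives a point
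$$y_\alpha\in P_\alpha(n_\alpha)\cap N_{r_1}(A),\qquad f(y_\alpha)<\mu+\eta ,$$
for some $n_\alpha$. Since $\mathfrak b$ is regular and uncountable, $n_\alpha$ is constant on a set $S$ of size $\mathfrak b$.

Given $T\subset S$ of size $\mathfrak b$, apply Lemma 8.1 to $\overline{N_{r_1}(A)}$. Shrink the resulting open neighborhood $\mathcal V$ so that $d_H(A,M)<r_0$ on $\mathcal V$. Put
$$\bar f=f+\tau\min\{1,\operatorname{dist}(\cdot,F_T)\},\qquad\mathcal O'=\{g:d_s(g,\bar f)<\eta\}\times\mathcal V.\tag{8.1}$$

For a generic $(g,M)\in\mathcal O'$, some point of $M\cap F_T$ has cost less than $\mu+3\eta$. By (6.2), a generic $M$ also misses $F_{S(r_0,\mu-\eta)}$. Hence on $M\cap(F\setminus F_T)$ we have
$$g>(\mu-\eta)+\tau-\eta=\mu+4\eta.$$
Finally, (6.3) excludes solutions outside $F$. □

*Proof of Theorem 2.2(2).* We use the descending rank argument by which Jech and Prikry [8] showed that the ideal of bounded subsets of a regular uncountable cardinal is not precipitous (see also [7, Chapter 22]). For $\alpha\in T\subset\mathfrak b$, let $\operatorname{rk}_T(\alpha)$ be the order type of $T\cap\alpha$.

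We describe a strategy of the second player in $\mathcal O_1$. Put $T_0=\mathfrak b$. Given $T_k$ and the next move of the first player, take $S$ from Lemma 8.2. If $|S\setminus T_k|=\mathfrak b$, put $T_{k+1}=S\setminus T_k$. Otherwise $R=S\cap T_k$ has size $\mathfrak b$, and we let $T_{k+1}$ consist of the elements of successor rank in $R$. An element of rank $\xi+1$ in $R$ then has rank $\xi$ in $T_{k+1}$. In both cases,
$$\operatorname{rk}_{T_{k+1}}(\alpha)<\operatorname{rk}_{T_k}(\alpha)\qquad(\alpha\in T_k\cap T_{k+1}).\tag{8.2}$$

Lemma 8.2 with $T=T_{k+1}$ gives an open set $\mathcal O'$ and a sequence of dense open subsets on whose intersection its conclusion holds. The second player replies with $\mathcal O'$ intersected with the first $k+1$ terms of each such sequence obtained so far.

If a pair lying in all the replies had a solution, that solution would belong to some $F_\alpha$ with $\alpha\in\bigcap_kT_k$. Then (8.2) would give an infinite decreasing sequence of ordinals. Hence a generic pair in $\mathcal O_1$ has no solution. □

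The same strategy gives generic nonexistence without any assumption on $\mathfrak b$ and $\mathfrak d$ if we vary the right-hand side of a linear equation instead of an arbitrary closed set.

**Proposition 8.3.** *Let $Y=\ell_2(\omega_1)$ and $X=Y\oplus_2Y$. There is a nonempty open subset of $(\mathcal L,d_s)\times Y$ in which, for a generic $(f,p)$, the problem $f(y,z)\to\min$, $y=p$, has no solution.*

*Proof.* Let $(e_\alpha)$ be the unit vectors and $Y_\alpha$ the closed span of $\{e_\beta:\beta<\alpha\}$. These sets form an increasing cover of $Y$ by nowhere dense sets, as in [13]. Put $F_\alpha=Y_\alpha\times\{e_\alpha\}$, and define $F_T$, $F$ and $f_0$ as before. It suffices to prove the analogue of Lemma 8.2, with $\omega_1$ in place of $\mathfrak b$, in the set $\{d_s(f,f_0)<1\}\times Y$.

Take a ball of radius $3\tau$ about $(f,p)$ in the given open set. Put $\eta=\tau/6$ and $\phi=f-f_0$. Let $\mu$ be the infimum of those $c$ for which $\phi(p,e_\alpha)<c$ for uncountably many $\alpha$, and let $S=\{\alpha:\phi(p,e_\alpha)<\mu+\eta\}$.

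For uncountable $T\subset S$, define $\bar f$ by (8.1), and let $d_s(g,\bar f)<\eta$ and $\|q-p\|<\eta$. Some $\alpha\in T$ has $q\in Y_\alpha$, and then $g(q,e_\alpha)<\min\{1,\mu+3\eta\}$. A generic $q$ lies outside the countably many $Y_\beta$ with $\phi(p,e_\beta)<\mu-\eta$. For such $q$, feasible points of $F\setminus F_T$ have cost greater than $\mu-3\eta+\tau=\mu+3\eta$. Points outside $F$ have cost greater than $1$. □

## 9. Proof of Theorem 3.1

*Proof of assertion (1).* We use the following result [15, Propositions 6.1 and 6.2]. If a sequence of processes $z_i$ is Cauchy in measure and the integrals $\int f(t,z_i)\,dt$ are bounded for some $f\in\mathcal M$, then $z_i$ converges in measure to a process $z$, and $\int f(t,z)\,dt\le\liminf\int f(t,z_i)\,dt$.

The Cesari condition bounds these integrals from below. Moreover, if $U_i\to U$ and $z_i$ is admissible for $U_i$, then the limit $z$ is admissible for $U$. This follows by passing to an a.e. convergent subsequence and using the closed graph of $U$. Consequently $\{(a,z):J_a(z)\le c\}$ is closed in $\mathcal B\times L^0$ for every real $c$.

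Write $v(a)=\inf J_a$ and fix $\epsilon>0$. By localization, it suffices to find, in any nonempty open $\mathcal O\subset\mathcal B$, a nonempty open subset in which a generic $a$ either has $v(a)=\infty$ or has $\operatorname{diam}\{J_a\le v(a)+\eta\}\le2\epsilon$ for some $\eta>0$.

Take a ball of radius $2\tau<1$ in $\mathcal O$, and let $\mathcal U$ be the concentric open ball of radius $\tau$. We may assume that $\{v<\infty\}$ is of the second category in $\mathcal U$. Let $\mu$ be the infimum of those $c$ for which $\{v\le c\}$ is of the second category in $\mathcal U$. Then $\mu$ is finite, and $v\ge\mu$ generically in $\mathcal U$.

Put $\eta=\tau\epsilon/3$. For $\zeta$ in a countable dense subset of $L^0$ consisting of continuous maps, let
$$\mathcal S_\zeta=\{a:J_a(z)\le\mu+\eta\text{ for some }z\text{ with }\rho(z,\zeta)\le\eta\}.$$
This is the projection of a closed set along a Polish space. It is therefore obtained from closed sets by the Suslin operation and has the Baire property [9, Section 29]. Some $\mathcal S_\zeta$ is of the second category in $\mathcal U$, hence residual in a nonempty open $\mathcal U'\subset\mathcal U$.

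Adding $\tau\min\{1,|(x,u)-\zeta(t)|\}$ to the integrand defines an isometry $a\mapsto\bar a$ of $\mathcal B$ onto itself, which maps $\mathcal U'$ into $\mathcal O$. For a generic $a\in\mathcal U'$, we have $v(a)\ge\mu$ and $v(\bar a)\le\mu+2\eta$. Thus $J_{\bar a}(z)\le v(\bar a)+\eta$ implies $\tau\rho(z,\zeta)\le3\eta=\tau\epsilon$. □

*Proof of assertion (2).* Let $\beta(s)=e^{-1/s}$ for $s>0$ and $\beta(s)=0$ otherwise. Let $\sigma$ be smooth, with $\sigma(u)=\operatorname{sign}u$ for $|u|\ge1/2$. Consider the system
$$x_1'=\sigma(u),\qquad x_2'=0,\qquad x_3'=\beta(x_1^2-x_2^2)+\beta(x_2)\sin^2(\pi u/x_2),$$
where the last term is zero for $x_2\le0$. The right-hand side is bounded and smooth. Put
$$B_1=B_2=\{0\}\times\big(\{0\}\cup\{1/k:k\in\mathbb N\}\big)\times\{0\}.$$
Let $\mathcal O$ consist of the pairs $(f,U)$ with $\sup|f|<1$ and $\sup_{t,x}d_H(U(t,x),\{-1,1\})<1/2$.

We first show that $\mathcal O\subset\mathcal B$. For $(f,U)\in\mathcal O$ and large $k$, the map $U_k=U+[-1/k,1/k]$ satisfies $(f,U_k)\in\mathcal O$. Each of its values contains a positive and a negative element of $k^{-1}\mathbb Z$. Let
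$$x(t)=\big(\operatorname{dist}(t,k^{-1}\mathbb Z),\,1/k,\,0\big),$$
and let $u(t)$ be the least element of $U_k(t,x(t))\cap k^{-1}\mathbb Z$ with the sign of $x_1'(t)$. This function is measurable because $U_k$ has closed graph. Then $(x,u)$ is admissible for $U_k$ and has finite cost. Since $U_k\to U$, we get $(f,U)\in\mathcal B$.

Now consider any admissible process of a problem in $\mathcal O$. Since $x_3'\ge0$ and $x_3(0)=x_3(1)$, both terms of $x_3'$ vanish. In particular $|x_1|\le x_2$. As $|x_1'|=1$ a.e., the constant $x_2$ is not zero. So $x_2=1/k$ for some $k$, and $u(t)\in k^{-1}\mathbb Z$ a.e.

For fixed $k$, the maps whose values all miss $k^{-1}\mathbb Z$ contain a dense open subset of $\mathcal P$. Indeed, for $\delta=1/(kj)$, the map $(U+[-\delta,\delta])\cap\delta(\mathbb Z+\frac12)$ belongs to $\mathcal P$ and is within $\delta$ of $U$. Every map at distance less than $\delta/2$ from it misses $k^{-1}\mathbb Z$. Intersecting these dense open sets over $k$ shows that a generic problem in $\mathcal O$ has no admissible process. □
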